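# Distribution-free learning of mildly context-sensitive languages with large concept lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional learners for rich classes of grammars converge, but usually with no bound on their total cost. We give a learner with such a bound. It applies to any multiple context-free grammar of fixed dimension and rank, however ambiguous, provided that the non-sentences of the language satisfy a combinatorial condition that we call coherence. It uses random strings and membership queries, works under every distribution, and runs in quasi-polynomial time.

It follows that a language is learnable if it has both a small grammar and a short description by finite-state and linear constraints. Under a cryptographic assumption, neither suffices alone. For nondeterministic automata, and for grammars whose substring-context tables avoid any one fixed pattern, the cost is quasi-polynomial in the breadth of the concept lattice, even when the lattice is exponentially large. A lower bound shows that a power of the breadth is unavoidable.

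## 1 Introduction

The aim of distributional learning is an algorithm that is correct, efficient, and general enough for natural language syntax. Clark (2010a) approached it through the lattice of concepts formed by substrings and their contexts. His algorithm identifies a class containing some non-context-free languages, with polynomial time per example. He left open how many examples are needed, and observed that the lattice can be exponentially large, and that deterministic automata already cause trouble.

Later work has extended the approach (Yoshinaka, 2011; Kanazawa and Yoshinaka, 2021, 2023; Kuriyama, 2026). Its guarantees take effect once suitable characteristic examples have appeared. Bounds on total cost under arbitrary distributions are known for more rigid targets. These include deterministic and unambiguous automata (Angluin, 1987; Beimel et al., 2000), and grammars whose nonterminals are fixed by any one of their contexts or any one of their yields (Shirakawa and Yokomori, 1993; Clark, 2010b; Yoshinaka and Clark, 2012). Some restriction is necessary, since even nondeterministic automata are cryptographically hard to learn with queries (Angluin and Kharitonov, 1995).

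In this paper we leave the nonterminals unrestricted and place a condition on the *non-sentences*. In any population of ungrammatical strings, there should be two noticeable groups whose parts often remain ungrammatical when combined. This holds, for example, when many strings violate the same agreement constraint. We prove that this condition, coherence, makes multiple context-free languages learnable in quasi-polynomial time. There are three main consequences.

* A language with both a small generative grammar and a small constraint-based description is learnable. The learner is shown neither. This is a grammatical counterpart of the theorem of Bshouty (1995) on functions with both a small DNF and a small CNF.
* If the substring-context tables avoid any fixed pattern, the cost is quasi-polynomial in the *breadth* $k$ of the lattice. Such a lattice has at least $2^k$ concepts and may have exponentially long chains. For nondeterministic automata no pattern needs to be avoided.
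* Among all conditions defined by forbidden patterns, of which substitutability (Clark and Eyraud, 2007) is the best known, we determine exactly which permit quasi-polynomial learning, under a cryptographic assumption.

Section 2 defines coherence and Section 3 the representation. Section 4 contains the main argument, and Section 5 shows which languages are covered. Sections 6 and 7 give the learning model and the algorithm, and Section 8 the lower bound.

## 2 Basic definitions

Fix integers $d,r\ge1$; constants hidden by $O(\cdot)$ may depend on them. A bound is *quasi-polynomial* in $x$ if it is $2^{(\log x)^{O(1)}}$. The members of a language $L\subseteq\Sigma^*$ are its *sentences*.

In a *multiple context-free grammar* (MCFG; Seki et al., 1991) of dimension $d$ and rank $r$, each nonterminal derives tuples of at most $d$ strings. A rule builds a tuple from the tuples of at most $r$ nonterminals, by concatenating terminals and their components, each component being used exactly once. The size $n$ of the grammar is the number of symbols in its rules, and we assume $n\ge\max(2,|\Sigma|)$. Context-free grammars are the case $d=1$, $r=2$.

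A *cut* of length $N$ is a set $I\subseteq[N]=\{1,\dots,N\}$ that is a union of at most $d$ intervals. There are at most $(N+1)^{2d}$ cuts. A cut separates $z\in\Sigma^N$ into its *fragment* $w_z$, the letters on $I$, and its *context* $f_z$, the other letters. We write $f\odot w$ for the string assembled from a context and a fragment. The context $f$ *accepts* $w$ if $f\odot w\in L$, and otherwise *rejects* it.

The *table* at $I$ is the 0/1 matrix of this relation, with contexts as rows. For $d=1$ these are sub-tables of the table that defines Clark's lattice. The *VC dimension* of a table is the largest number of columns on which its rows show every 0/1 pattern. A table is *substitutable* if any two contexts that accept a common fragment accept the same fragments.

**Definition 1.** The *breadth* of a table is the largest $k$ for which there are non-sentences $z_1,\dots,z_k$ such that $f_{z_i}$ accepts $w_{z_j}$ whenever $i\ne j$.

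These strings form a *co-identity* sub-table, with zeros exactly on the diagonal. Co-identities, also called contranominal scales, are what make concept lattices large (Albano and Chornomaz, 2017).

For a distribution $\nu$, we write $\nu|A$ for $\nu$ conditioned on $A$.

**Definition 2.** Let $\sigma\ge1$ and $0<\beta\le1$. A table of length $N$ is *$(\sigma,\beta)$-coherent* if, for every distribution $\nu$ on the non-sentences of length $N$, there are sets $A,B$ with $\nu(A),\nu(B)\ge1/\sigma$ such that
$$\Pr_{y\sim\nu|A,\ z\sim\nu|B}[f_y\text{ rejects }w_z]\ge\beta ,$$
where $y$ and $z$ are independent.

The sets may overlap, and need not have short descriptions. We say that $L$ has one of these properties *up to length $N$* if all its tables of length at most $N$ do.

## 3 Exchange grammars

Our hypothesis judges a string by exchanging parts of it for stored material and judging the results recursively. Fix a length $N\ge2$, and put
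$$q=r+d(r+1),\qquad \alpha=q/(q+1).$$
A cut $I$ *divides* $U\subseteq[N]$ if both $U\cap I$ and $U\setminus I$ have at most $\alpha|U|$ elements. A set $Q\subseteq\Sigma^N$ is *exchangeable* at $I$ if $f_y$ accepts $w_z$ for all $y,z\in Q$.

The next lemma is our only use of the target grammar. It adapts the balanced-node argument of Lewis et al. (1965).

**Lemma 1.** *Let $L$ have an MCFG of size $n$, and let $s=2n(N+1)^{2d}$. There is a family of at most $s$ pairs $(I,Q)$, with $Q$ exchangeable at $I$, with the following property. For every sentence $z$ of length $N$ and every $U$ with $|U|\ge2$, some pair has $z\in Q$ and $I$ dividing $U$.*

*Proof.* We use pairs of two kinds. For the first, choose a nonterminal and an interval, possibly empty, for each of its components. Let $I$ be the union of the intervals. Let $Q$ contain the sentences having a derivation in which that nonterminal occupies those intervals. Swapping subderivations shows that $Q$ is exchangeable.

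For the second kind, choose an interval $I$ and a terminal string $x$ of length $|I|$ that occurs in a rule. Let $Q$ contain the sentences that have $x$ on $I$. This set is trivially exchangeable. There are at most $n(N+1)^{2d}$ pairs of each kind.

Take a derivation tree of $z$. Give each node an additional child for each maximal run of terminals in its rule, and split these runs in two repeatedly until single letters remain. Every node now has at most $q$ children, whose positions partition its own. Every node corresponds to a pair with $z\in Q$.

Descend from the root, always moving to a child with the most positions in $U$. Stop at the first node with at most $\alpha|U|$ of them. Such a node exists, since a leaf has at most $1\le\alpha|U|$. It has more than $\alpha|U|/q=(1-\alpha)|U|$ of them, so its cut divides $U$. □

An *item* is a pair $(z,U)$, where $U$ records the positions that have not yet been overwritten. A *probe* at a cut $I$ is a stored context $g$ or a stored fragment $t$. These act on items by
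$$(z,U)\mapsto(g\odot w_z,\ U\cap I),\qquad (z,U)\mapsto(f_z\odot t,\ U\setminus I).$$
The *true value* of a probe on $z$ is 1 if the resulting string is in $L$, and 0 otherwise.

Let $\mathcal U$ be the least family that contains $[N]$, and contains $U\cap I$ and $U\setminus I$ whenever $U\in\mathcal U$, $|U|\ge2$ and $I$ divides $U$. A sequence of divisions has length at most $\tau=\lceil(q+1)\ln N\rceil$, so $|\mathcal U|\le2^{O(\log^2N)}$.

**Definition 3.** An *exchange grammar* of length $N$ consists of a set $D\subseteq\Sigma^N$ and a Boolean circuit $C_U$ for each $U\in\mathcal U$ with $|U|\ge2$. The inputs of $C_U$ are probes at cuts dividing $U$. Items are evaluated as follows.

* If $|U|\le1$, the value of $(z,U)$ is 1 iff $z\in D$.
* Otherwise, it is the output of $C_U$ on the values of the items produced by its probes.

The grammar accepts $z$ if $(z,[N])$ has value 1.

**Example 1.** Suppose all tables are substitutable. For each nonempty $Q$ in Lemma 1 whose cut divides $U$, store one $y\in Q$ and form the conjunction of the probes $f_y$ and $w_y$. Given true probe values, the disjunction of these conjunctions decides $L$. In general, passing such tests does not make a string grammatical, and finding a suitable circuit is the main problem.

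**Lemma 2.** *Suppose each circuit has at most $b\ge2$ probes. Evaluating a string visits at most $2b^\tau$ items. The set $E$ of strings that can be looked up in $D$, over all inputs, has size at most $2|\Sigma|b^\tau$ and can be listed from the circuits.*

*Proof.* The recursion has depth at most $\tau$ and branching at most $b$. After any sequence of probes, the string agrees with the input on $U$, and its other letters are determined by the probes. At a lookup, at most one input letter remains. □

We will always take $D=L\cap E$. For a fixed target, the circuits therefore determine the grammar.

## 4 Search

In this section $L$ has an MCFG of size at most $n$, and its tables of length $N$ are $(\sigma,\beta)$-coherent. Let $\Lambda\ge\log_2(nNσ/\beta)$. We are given a finite set $X\subseteq\Sigma^N$ and a membership oracle. We want a small circuit that classifies $X$ from true probe values. Put $M=|X|+2$, and note that $\log M=O(N\log n)$.

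Lemma 1 guarantees a large exchangeable set of sentences, but finding it is a clique problem. We will instead use the non-sentences to build a list of tests, one of which favours that set, whichever it is.

Fix a cut. The first step replaces the sets in Definition 2 by observable ones, using sampling in the style of dependent random choice (Fox and Sudakov, 2011). In the next two lemmas we suppress factors polynomial in $N$ and in the bit length of $\nu$.

**Lemma 3.** *Let $\nu$ be a distribution on the non-sentences in $X$. In expected time $M^{O(\Lambda/\beta^2)}$ we can find sets $A,B\subseteq\Sigma^N$, each defined by a threshold on $O((\Lambda+\log M)/\beta^2)$ probes, such that*

1. *$\nu(A),\nu(B)\ge\beta/(12\sigma)$;*
2. *for every $y\in A\cap X$, whether or not it is a sentence, $f_y$ rejects $w_z$ with probability at least $\beta/36$ when $z\sim\nu|B$.*

*Proof.* Let $A_0,B_0$ be given by coherence, and put
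$$p(z)=\Pr_{y\sim\nu|A_0}[f_y\text{ rejects }w_z].$$
Let $H=\{p\ge\beta/2\}$ and $Z=\{p\le\beta/4\}$. The mean of $p$ on $B_0$ is at least $\beta$, so $\nu(H)\ge\beta/(2\sigma)$.

Draw $\ell=\lceil32\beta^{-2}\ln(8\sigma/\beta)\rceil$ strings independently from $\nu|A_0$. Let $B$ contain those $z$ whose fragment is rejected by at least $3\beta\ell/8$ of their contexts. By Hoeffding's inequality, the expectation of $\nu(H\setminus B)+\nu(Z\cap B)$ is at most $\beta/(8\sigma)$. Fix a draw for which this bound holds.

Then $\nu(B)\ge3\beta/(8\sigma)$ and $\nu(Z\cap B)\le\nu(B)/3$, so the mean of $p$ on $B$ is at least $\beta/6$. Put
$$e(y)=\Pr_{z\sim\nu|B}[f_y\text{ rejects }w_z].$$
The mean of $e$ on $A_0$ equals the mean of $p$ on $B$. Hence
$$\nu(B)\ge\frac{3\beta}{8\sigma},\qquad \nu\{e\ge\beta/12\}\ge\frac{\beta}{12\sigma}.\tag{1}$$
The algorithm does not know $A_0$, but it can check (1). It tries all $\ell$-tuples from $X$ and keeps one whose set $B$ satisfies (1).

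Next draw $O(\beta^{-2}\log M)$ strings from $\nu|B$, and let $\hat e(y)$ be the proportion of their fragments rejected by $f_y$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ we have $|\hat e-e|\le\beta/36$ throughout $X$. Repeat the draw until this holds, and set $A=\{\hat e\ge\beta/18\}$. Within $X$, this set contains $\{e\ge\beta/12\}$ and is contained in $\{e\ge\beta/36\}$. Both claims follow. □

An exchangeable set $Q\subseteq X$ now either misses $A$, or contains a string whose context accepts all of $Q$ and rejects a share of $B$. In either case we can discard some non-sentences without losing any of $Q$. The gain is small, however, and we do not know which case holds. The next lemma combines many such gains while needing only one guess.

A *weighting* is a function $\varphi:\Sigma^N\to[0,1]$ computed from true probe values. Write $\nu(\varphi)=\sum_z\nu(z)\varphi(z)$. When this is positive, let $\nu_\varphi$ be the distribution proportional to $\nu(z)\varphi(z)$. Put
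$$\theta=\beta/(24\sigma),\qquad J=\lceil1/\theta\rceil,\qquad c=\beta/1000.$$

**Lemma 4.** *Given $\nu$ as above, $J$ applications of Lemma 3 yield a list of at most $JM$ weightings with the following property. For every distribution $\mu$ on an exchangeable set $Q\subseteq X$, some $\varphi$ in the list has*
$$\mu(\varphi)\ge c/(J+1)\quad\text{and}\quad\mu(\varphi)\ge(1+c)\,\nu(\varphi).$$

*Proof.* Start with $\rho_1=1$. At stage $j=1,\dots,J$, apply Lemma 3 to $\nu_j=\nu_{\rho_j}$, obtaining $A_j$ and $B_j$. Choose powers of two $a_j,b_j$ such that $a_j\nu_j(A_j)$ and $b_j\nu_j(B_j)$ both lie in $(\theta/2,\theta]$. Then $\theta/2<a_j,b_j\le1/2$. Define
$$\psi_j=\rho_j\,(a_j\mathbf 1_{A_j}+b_j\mathbf 1_{B_j}),\qquad \rho_{j+1}=\rho_j-\psi_j .$$
These are weightings, and
$$\theta\,\nu(\rho_j)<\nu(\psi_j)\le2\theta\,\nu(\rho_j).$$
Thus every $\nu_j$ is defined, and $\nu(\rho_{J+1})\le(1-\theta)^J<1/2$.

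The list consists of $\rho_{J+1}$ and, for each $j$, the weightings
$$\psi_j\,(1-\mathbf 1_{A_j})\qquad\text{and}\qquad z\mapsto\psi_j(z)\,\mathbf 1[f_y\text{ accepts }w_z]\quad(y\in X).$$
It does not depend on $Q$ or $\mu$.

Given $Q$, select one member $\varphi_j$ for each stage.

* If $Q\cap A_j=\emptyset$, take the first form. Compared with $\psi_j$, it loses $\nu$-mass at least $(\theta/2)\nu(\rho_j)$.
* Otherwise take the second form, with $y\in Q\cap A_j$. By Lemma 3 it loses $\nu$-mass at least $(\beta/36)(\theta/2)\nu(\rho_j)$.

In both cases $\varphi_j=\psi_j$ on $Q$, and $\nu(\varphi_j)\le(1-\beta/144)\nu(\psi_j)$.

Put $\varphi_{J+1}=\rho_{J+1}$. Since $\psi_1+\dots+\psi_J+\rho_{J+1}=1$, we have
$$\sum_{j=1}^{J+1}\mu(\varphi_j)=1,\qquad\sum_{j=1}^{J+1}\nu(\varphi_j)\le1-\beta/288 .$$
If every $\varphi_j$ failed one of the required inequalities, summing would give
$$1\le c+(1+c)(1-\beta/288)\le1+2c-\beta/288<1.\qquad\square$$

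We now use boosting, in the following form (Freund, 1995). Suppose that for every distribution on a finite labelled set $X$ we can find a classifier of accuracy at least $1/2+\gamma$. Then $O(\gamma^{-2}\log M)$ calls, with further work polynomial in $M$ and $1/\gamma$, give classifiers whose majority is correct throughout $X$.

**Lemma 5.** *There is a bound $b=2^{O(\Lambda^2/\beta)}$, independent of $X$, such that for every $U$ with $|U|\ge2$ we can find a circuit that*

* *uses only probes at cuts dividing $U$;*
* *is described, together with its probes, by fewer than $b$ bits;*
* *classifies every $z\in X$ correctly from true probe values.*

*The expected time is $M^{O(\Lambda/\beta^2)}\,2^{O(\Lambda^2/\beta)}$.*

*Proof.* Put
$$t=\lceil\log_{1+c}(2s)\rceil=O(\Lambda/\beta),\qquad \gamma=\frac1{8s}\Big(\frac c{J+1}\Big)^t=2^{-O(\Lambda^2/\beta)}.$$
Take any distribution $\pi$ on $X$. If the mass of the sentences differs from $1/2$ by at least $\gamma$, a constant classifier suffices. Otherwise let $\mu^+$ and $\nu$ be $\pi$ conditioned on sentences and on non-sentences.

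For each cut dividing $U$, build a tree of weightings of depth $t$, with root $1$. The children of $\Phi$ are the products $\Phi\varphi$, where $\varphi$ ranges over the list of Lemma 4 for $\nu_\Phi$. A node with $\nu(\Phi)=0$ is made a leaf.

By Lemma 1, at one of these cuts there is an exchangeable set $Q\subseteq X$ with $\mu^+(Q)\ge1/s$. Put $\mu=\mu^+|Q$. Descend the tree of that cut, applying Lemma 4 to $\mu_\Phi$ and $\nu_\Phi$ at each node. Each step multiplies $\mu(\Phi)$ by at least $c/(J+1)$, and divides $\nu(\Phi)/\mu(\Phi)$ by at least $1+c$. We reach a leaf with
$$\mu(\Phi)\ge8s\gamma,\qquad \nu(\Phi)\le\mu(\Phi)/(2s).$$
Since $\mu^+(\Phi)\ge\mu(\Phi)/s$, it follows that
$$4\gamma\le\mu^+(\Phi)-\nu(\Phi)=\int_0^1\big(\mu^+\{\Phi\ge x\}-\nu\{\Phi\ge x\}\big)\,dx .$$

So some classifier $\mathbf 1[\Phi\ge x]$ has accuracy at least $1/2+2\gamma$ under $(\mu^+ +\nu)/2$. That distribution is within total variation distance $\gamma$ of $\pi$, so the accuracy under $\pi$ is at least $1/2+\gamma$. We find such a classifier by trying every cut, every leaf, and every value $x$ taken by $\Phi$ on $X$. Boosting then gives the circuit.

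Each classifier involves at most $tJ$ applications of Lemma 3, and arithmetic on dyadic numbers of $O(tJ\log(1/\theta))$ bits. Its description therefore has length $2^{O(\Lambda)}$. Multiplying by the number of boosting rounds gives the bound $b$. Each tree has at most $(JM)^t$ leaves, which together with Lemma 3 gives the time bound. □

## 5 Weak generative power

We first consider descriptions by constraints. A *finite-state constraint* forbids the strings accepted by a nondeterministic automaton. Clauses, forbidden subsequences and membership in the language of a deterministic automaton all have this form. A *linear constraint* requires $\sum_i c_i(z_i)\ge0$, where $z_i$ is the $i$th letter and the functions $c_i:\Sigma\to\mathbb R$ are arbitrary.

**Lemma 6.** *Suppose $L\cap\Sigma^N$ is defined by a conjunction of at most $m$ constraints, each linear or finite-state with at most $m$ states. Then every table of length $N$ is $(2m^{2d+1},1)$-coherent.*

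*Proof.* Given $\nu$, condition on the violation of one constraint that is violated with probability at least $1/m$.

If it is finite-state, choose an accepting run for each violating string, and group the strings by the states at the boundaries of the cut. Some group has conditional mass at least $m^{-2d}$. Every exchange within it violates the constraint, so we take it as both $A$ and $B$.

If it is linear, write the sum as $a(z)+b(z)$, the contributions of context and fragment. Let $x$ be a median of $a$. Let $A$ and $B$ be the violating strings with $a\le x$ and with $a\ge x$ respectively. Both have conditional mass at least $1/2$. For $y\in A$ and $z\in B$ we have $a(y)+b(z)\le a(z)+b(z)<0$. □

The constraints may depend on $N$. Copying and cross-serial agreement are expressed by clauses. Equal letter counts and the Dyck language on one pair of brackets are expressed by linear constraints. Comparison of two binary numerals is a single linear constraint, although it gives an exponentially long chain of concepts. The context-free language that Clark (2010a) shows to lie outside his class has at most $N$ sentences of length $N$, so it is covered too.

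We next relate coherence to the lattice.

**Lemma 7.** *Let a table have breadth at most $k$, where $k\ge1$, and put $\eta=1/(k(k+1))$.*

1. *It is $(1,\eta)$-coherent.*
2. *If its VC dimension is at most $v$, it is $((k+1)^{O(v+1)},\,1/2)$-coherent.*
3. *If it is the entrywise disjunction of $u$ substitutable tables, it is $((4u)^{2h},\,1/2)$-coherent, where $h=\lfloor\log_2k\rfloor+1$.*

*Proof.* (1) Among any $k+1$ independent draws from $\nu$, the context of one rejects the fragment of another. Apply a union bound over the $k(k+1)$ ordered pairs.

(2) Let $R(y)=\{z:f_y\text{ rejects }w_z\}$. By (1), the strings $y$ with $\nu(R(y))\ge\eta/2$ have mass at least $\eta/2$. Haussler (1995) shows that a family of VC dimension at most $v$ is covered by $\mathrm e(v+1)(2\mathrm e/\xi)^v$ balls of radius $\xi$, where distance is the measure of the symmetric difference.

Take $\xi=\eta/8$. Among the strings just selected, let $A$ be a heaviest group whose sets $R(y)$ lie in one ball. Choose $y_0\in A$ and put $B=R(y_0)$. Both sets have the required mass. For every $y\in A$ we have $\nu(B\setminus R(y))\le\eta/4\le\nu(B)/2$.

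(3) We use the doubling argument familiar from Erdős–Hajnal problems (Alon et al., 2005). Suppose $\nu$ violates the claim. Then for any $A,B$ of mass at least $(4u)^{-2h}$, the acceptance probability exceeds $1/2$. One substitutable table accounts for at least $1/(2u)$ of it.

The ones of that table form rectangles with disjoint row sets and disjoint column sets. Let $a_i,b_i$ be their side measures under $\nu|A$ and $\nu|B$. Then
$$\frac1{2u}\le\sum_ia_ib_i\le\sum_i\min(a_i,b_i)(a_i+b_i)\le2\max_i\min(a_i,b_i).$$
Hence there are $A'\subseteq A$ and $B'\subseteq B$, each of relative mass at least $1/(4u)$, such that every context from $A'$ accepts every fragment from $B'$.

Apply this to a pair $(S,S)$, and then to the reversed pair $(B',A')$. We obtain two subsets of $S$, each of relative mass at least $(4u)^{-2}$, with acceptance in both directions between them. Start from the support of $\nu$ and repeat inside each subset to depth $h$. All sets used have sufficient mass. Choosing one string from each final set gives a co-identity of size $2^h>k$, a contradiction. □

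A table that avoids a fixed $a\times p$ sub-table has VC dimension less than $p+\lceil\log_2a\rceil$, so part 2 applies to it. A table of an $n$-state nondeterministic automaton is a union of at most $n^{2d}$ rectangles, each of which is substitutable, so part 3 applies to it. Lovász and Saks (1993) prove a related communication bound in terms of triangular sub-tables, whose size is at least the breadth.

## 6 Learning Model

We use the PAC model (Valiant, 1984) with membership queries. There is an unknown distribution $\mathcal D$ on strings of length at most $N$. The learner draws strings from it and may ask whether any string belongs to $L$. It is given $\Sigma$, $N\ge2$, a size bound $n$, the coherence parameters, and $\varepsilon,\delta\in(0,1)$.

With probability at least $1-\delta$, it must return a hypothesis that disagrees with $L$ on $\mathcal D$-mass at most $\varepsilon$. The hypothesis has no access to the oracle, and must be evaluable within the learner's time bound. Running time is measured in expectation.

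The distribution is arbitrary. For example, it may put half its mass on a corpus and half on adversarially chosen near misses. The guarantee then bounds both undergeneration and overgeneration. No parse trees or characteristic examples are supplied.

## 7 Learning Algorithm

We build one exchange grammar for each length from 2 to $N$. Shorter strings are queried and stored. Let
$$\Lambda=\log_2\frac{nN\sigma}{\beta\varepsilon\delta},$$
and let $b$ be the bound of Lemma 5. Let $W\le2^{O(\Lambda^2)}$ be the total number of circuits over all lengths.

**Algorithm 1.**

1. Draw $m=\lceil(bW+\ln(1/\delta))/\varepsilon\rceil$ strings from $\mathcal D$.
2. For each length $N'$, let $X_{[N']}$ contain the sampled strings of that length. Start every other $X_U$ empty.
3. For each length, process the sets $U\in\mathcal U$ with $|U|\ge2$ in decreasing order of size:
   * use Lemma 5 on $X_U$ to obtain $C_U$;
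   * apply every probe of $C_U$ to every item $(z,U)$ with $z\in X_U$, and for each result $(z',U')$ add $z'$ to $X_{U'}$.
4. List the sets $E$ of Lemma 2, and obtain $D=L\cap E$ by queries.

The strings added in step 3 may have derivations unrelated to those of the sample. This causes no difficulty, because Lemma 1 holds for every sentence and coherence holds for every distribution of non-sentences.

**Lemma 8.** *Algorithm 1 runs in expected time $2^{O(\Lambda^4/\beta^3)}$.*

*Proof.* We have $m,b\le2^{O(\Lambda^2/\beta)}$ and $\tau=O(\Lambda)$. By Lemma 2, each $X_U$ and each $E$ has size $2^{O(\Lambda^3/\beta)}$. Substitute this into the time bound of Lemma 5, which is applied $W$ times. □

**Lemma 9.** *For every $U$ and every $z\in X_U$, the item $(z,U)$ has value 1 iff $z\in L$.*

*Proof.* Use induction on $|U|$. If $|U|\le1$, then $z\in E$, and the claim holds by the choice of $D$.

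Otherwise, $X_U$ was complete when $C_U$ was chosen, because only larger sets contribute to it. Every item produced from $(z,U)$ by a probe was added to the collection for a smaller set. By induction, these items give the probes their true values. On those values $C_U$ is correct by Lemma 5. □

**Theorem 1.** *Let $L$ have an MCFG of size at most $n$, dimension $d$ and rank $r$, and be $(\sigma,\beta)$-coherent up to length $N$. For every distribution $\mathcal D$, Algorithm 1 returns a hypothesis of error at most $\varepsilon$ with probability at least $1-\delta$. It uses $2^{O(\Lambda^2/\beta)}$ random strings and expected time $2^{O(\Lambda^4/\beta^3)}$.*

*Proof.* By Lemma 9 the hypothesis is correct on the sample. Since $L$ and the circuits determine $D$, it belongs to a family of at most $2^{bW}$ hypotheses that is fixed before sampling. The probability that a member with error above $\varepsilon$ fits the sample is at most $2^{bW}\mathrm e^{-\varepsilon m}\le\delta$. This is the Occam argument of Blumer et al. (1987). Lemma 8 gives the time. □

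Lemmas 6 and 7 now give the following.

**Corollary 1.** *Each class below is learnable under every distribution, in time quasi-polynomial in $n$, $N$, $1/\varepsilon$, $1/\delta$ and the stated parameter.*

1. *MCFGs whose language is defined at each length by at most $m$ constraints, each linear or finite-state with at most $m$ states. The parameter is $m$.*
2. *MCFGs whose tables have breadth at most $k$ and avoid a fixed sub-table, or more generally have VC dimension polylogarithmic in $nNk$. The parameter is $k$.*
3. *Nondeterministic automata whose tables have breadth at most $k$. The parameter is $k$.*

## 8 A lower bound

Assume that there is a pseudorandom family of functions $F:\{0,1\}^\kappa\to\{0,1\}^\kappa$, computable by circuits of depth $O(\log\kappa)$ and secure against quasi-polynomial time. The construction of Naor and Reingold (2004) gives such functions under a corresponding Diffie–Hellman assumption.

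The reduction below uses the repeated inputs of Kearns and Valiant (1994) and the unforgeable examples of Angluin and Kharitonov (1995). What we add is control of the tables.

**Theorem 2.** *Under this assumption, no algorithm learns nondeterministic automata of size $n$ and breadth at most $k$, with $\varepsilon=\delta=1/10$, in time $T=2^{(\log nN)^{O(1)}}\sqrt k$. This holds even if every table has at most one zero in each row, or at most one zero in each column. Such tables have VC dimension at most 1.*

*Proof.* Regard $x\in\{0,1\}^\kappa$ as an integer, and let $k\le2^\kappa$. By Barrington (1989), the predicate "$x<k$ and $t=F(x)$" has a width-5 branching program of length $R$ polynomial in $\kappa$. Pad it so that $R\ge2d+1$ and $R$ is independent of $k$ and of the key. Put $N=2\kappa R$ and
$$L_F=\{0,1\}^*\setminus\{(xF(x))^R:x<k\}.$$

A string belongs to $L_F$ exactly when at least one of the following holds:

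* its length is not $N$;
* two of its letters at distance $2\kappa$ differ;
* the branching program rejects when its $i$th step reads from the $i$th block.

Thus $L_F$ has a nondeterministic automaton of size at most $n$, for some $n$ polynomial in $\kappa$ and independent of $k$. Its breadth is at most $k$.

Any cut of length $N$ leaves a whole block on one side, and that block determines the non-sentence. So each row, or each column, has at most one zero. Tables of other lengths have no zeros.

Suppose the learner exists. Choose $k$ quasi-polynomial in $\kappa$ and large enough that $10T\le k/100$. Given an oracle $G$, we can answer membership queries for $L_G$. To generate an example, choose $x<k$ uniformly and toss a coin. Output $(xt)^R$, where $t=G(x)$ on heads and $t$ is uniform on tails.

Run the learner for at most $10T$ steps. Evaluate its hypothesis on one fresh example for at most $T$ steps. Declare success if both computations finish, and the hypothesis accepts on tails or rejects on heads.

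If $G$ is a member of the pseudorandom family, Markov's inequality shows that the success probability is at least $0.8(0.9-2^{-\kappa})>0.7$ for large $\kappa$. If $G$ is a random function, the fresh $x$ has been used before with probability at most $1/100$. Otherwise the example is independent of the coin, even given the learner's view. The success probability is then at most $0.51$. This distinguishes the two cases in quasi-polynomial time. □

The complement of $L_F$ is equally hard to learn, and is defined by one small finite-state constraint. So neither of the two descriptions in Corollary 1(1) suffices alone. This complement is also an intersection of polynomially many small deterministic automata. Hence Theorem 1 cannot be extended to grammars with unrestricted conjunction.

Call a class of tables *hereditary* if it is closed under permuting, deleting and duplicating rows and columns.

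**Corollary 2.** *Let $\mathcal P$ be a hereditary class of tables. Under the assumption above, the MCFGs of dimension $d$ and rank $r$ whose tables lie in $\mathcal P$ are learnable in quasi-polynomial time if and only if $\mathcal P$ omits some co-identity.*

*Proof.* If a co-identity is omitted, the breadth is bounded, and Lemma 7(1) and Theorem 1 apply. This direction is unconditional. Otherwise $\mathcal P$ contains every table with at most one zero in each row or in each column, since these arise from co-identities by deletion and duplication. Theorem 2 then applies. □

## 9 Conclusion

We have bounded the total cost of distributional learning for a large class of mildly context-sensitive languages, under arbitrary distributions and with no condition on their nonterminals. The learner never constructs the concept lattice. For nondeterministic automata, and whenever some fixed pattern is excluded, its cost is quasi-polynomial in the breadth of that lattice, and a power of the breadth is necessary in the worst case.

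The result has limits. Time and data are quasi-polynomial, and the hypothesis is a length-bounded recogniser that assigns no phrase structure. For arbitrary MCFGs, Lemma 7(1) gives quasi-polynomial time from breadth alone only when the breadth is polylogarithmic. We leave open whether polynomial breadth always suffices, and whether the running time can be made polynomial.
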